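# Krasovskii Passivity Based Output Consensus over Time-Varying Directed Networks with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current sharing in DC networks asks the outputs of a physically coupled nonlinear system to agree on a value set by unknown constant disturbances. For strictly Krasovskii passive systems, this is known to be achievable over a fixed, undirected, delay-free network if the closed loop has a compact positively invariant set. We construct a distributed controller for all uniformly jointly strongly connected directed networks with bounded time-varying delays. The nodes must share a clock, know their out-degrees and lose no messages, but they need no plant parameter and no global network parameter. Consensus is reached along every solution that stays in the passivity region for all time and has a bounded input, without strictness, detectability or rank conditions. For two classes of uniformly strictly passive systems, we also prove boundedness and convergence to an equilibrium.

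**Key words:** Nonlinear systems; Krasovskii passivity; output consensus; directed networks; delays.

## 1 Introduction

In a DC microgrid, the generators are expected to supply an unknown demand in prescribed proportions. Kawano, Cucuzzella, Feng and Scherpen [1] formulated this as an output consensus problem for nonlinear systems and solved it by means of Krasovskii passivity [2]. Their main result [1, Theorem 4.2] shows that Laplacian integral feedback achieves weighted output consensus under three hypotheses: the plant is strictly Krasovskii passive, its input Jacobian has full column rank, and the closed loop has a compact positively invariant set. No gain depends on the plant. However, communication must be instantaneous and take place over a fixed undirected graph. Later work treats mixed input/output consensus [3] and sampled models [4].

Imperfect communication has been studied in neighboring problems. Scattering transformations handle constant delays on bidirectional links [5, 6]. Delays and changing topologies are treated in [7] through delay-dependent conditions for a power system model. Passivity based results on digraphs [8, 9] concern agents that interact only through the consensus protocol. For a general nonlinear plant, integral control is available under a low-gain condition [10] or under incremental passivity [11], but these results do not model a communication network. To our knowledge, no existing controller covers all Krasovskii passive plants when communication is directed, time-varying and delayed.

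### 1.1 Contribution

We design a controller that satisfies a Krasovskii passivity inequality over such networks. Throughout, the disturbance is constant and the network satisfies Assumption 4.2.

1. We extend the consensus guarantee of [1, Theorem 4.2] to uniformly jointly strongly connected digraphs with bounded time-varying delays (Theorem 4.5). The graphs need not be balanced, and the integral gain is arbitrary. One local gain adapts to the network and remains bounded.
2. The same theorem needs neither strictness nor the rank condition, nor the detectability used in [1, Remark 4.4]. Compact invariance is weakened to the requirement that the solution stay in the passivity region for all time with a bounded input.
3. We remove this last requirement in three cases. Corollary 4.6 assumes that a static residual is radially unbounded. Theorem 5.1 assumes uniform dissipation, Lipschitz-type bounds and sufficiently large fixed local gains, and it gives global or regional exponential convergence. Theorem 5.2 assumes global strict passivity in a constant metric, and it gives global convergence to a unique equilibrium, also with adaptive gains.

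Our controller differs from that of [1]. Section 3 shows that a change is unavoidable for both directed graphs and non-strict plants.

Several ingredients are borrowed. These are push-sum averaging and its delay model [12–14], tracking of polynomial signals through higher differences [15, 16], extrapolation of time-stamped data (see, e.g., [17]), Popov's extrapolated step [18], high-gain adaptation [19], and the output filter of [1, Corollary 4.5]. Pairing a consensus-preserving stage with a sum-preserving one is related to push–pull methods [20]. The new step is to combine them so that the whole loss of passivity is bounded by second differences of the output. Local feedback with zero DC gain can then compensate for it.

### 1.2 Organization

Section 2 introduces the control objective through a DC network. Section 3 uses linear systems to explain the obstacles and the design idea. Section 4 contains the controller and the main theorem, and Section 5 removes the boundedness assumption for strictly passive systems. Section 6 concludes.

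*Notation:* The vector of ones is $\mathbf 1$. For $v\in\mathbb R^m$, $m\ge2$, we write $\bar v:=\mathbf 1^\top v/m$ and $\Pi v:=v-\bar v\mathbf 1$. The Euclidean norm is $|v|$, the $1$-norm is $|v|_1$, and $|v|_P^2:=v^\top Pv$. The value of a signal at an integer time $k\geq 0$ is $\phi[k]$. We set $\phi[k]:=\phi[0]$ for $k<0$ and $\Delta\phi[k]:=\phi[k]-\phi[k-1]$.

## 2 Motivating Example

In terms of generated currents $I$, voltages $V$ and line currents $I_t$, the DC network of [1] reads

$$
L\dot I=-RI-V+u,\quad C\dot V=I+DI_t-I_L(V),\quad L_t\dot I_t=-D^\top V-R_tI_t,\quad y=I. \tag{1}
$$

Here $L,R,C,L_t,R_t\succ0$ are diagonal and $D$ is an incidence matrix. The loads $I_{L,i}(V_i)=G_iV_i+I_i^\star+P_i^\star/V_i$, with $G_i>0$ and $P_i^\star\ge0$, are unknown.

Given a weight $M\in\mathbb R^{m\times m}$, possibly singular, the controller of [1] is

$$
\dot u=-M^\top\mathcal LMy,\qquad u(0)=u_0, \tag{2}
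$$

where $\mathcal L$ is symmetric positive semidefinite with kernel $\operatorname{span}\{\mathbf 1\}$. Its purpose is weighted output consensus:

$$
\lim_{t\to\infty}\Pi My(t)=0. \tag{3}
$$

Equivalently, $My(t)-\alpha(t)\mathbf 1\to0$ for some scalar function $\alpha$.

The controller (2) also keeps $u$ in the affine set $\mathcal U:=u_0+\operatorname{im}(M^\top\Pi)$. For $M=I_m$, this fixes $\mathbf 1^\top u$, which equals $\mathbf 1^\top(V+RI)$ at an equilibrium of (1). It therefore sets the voltage level and lets the demand determine the consensus value. Without it, one could satisfy (3) by driving all currents to zero. We retain this property asymptotically by requiring

$$
\lim_{t\to\infty}\operatorname{dist}(u(t),\mathcal U)=0. \tag{4}
$$

## 3 Output Consensus for Linear Systems

In this section, $M=I_m$ and

$$
\dot x=-Fx+u+d,\qquad y=x. \tag{5}
$$

Since $\frac{d}{dt}|\dot x|^2/2=-\dot x^\top F\dot x+\dot y^\top\dot u$, the system is Krasovskii passive if $F+F^\top\succeq0$, and strictly so if $F+F^\top\succ0$.

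### 3.1 Obstacles

**Example 3.1.** Let $Z$ be the $3\times3$ cyclic shift and $F=I_3+2(Z-Z^\top)$, so that (5) is strictly Krasovskii passive. Use (2) with the directed ring Laplacian $\mathcal L=\gamma(I_3-Z)$. On the eigenvector of $Z$ with eigenvalue $e^{2\pi\mathrm i/3}$, the closed-loop poles solve

$$
s^2+(1+2\sqrt3\,\mathrm i)s+\gamma(3-\sqrt3\,\mathrm i)/2=0.
$$

The roots satisfy $\operatorname{Re}(1/s_1+1/s_2)=1/(2\gamma)$. Hence the closed loop is unstable for every $\gamma>0$. ◁

**Example 3.2.** Let $F=\operatorname{diag}(0,1,0)$ and $d=0$, and let $\mathcal L$ be the Laplacian of the undirected path $1$–$2$–$3$. Then $x=(1,0,-1)^\top\sin t$, $u=\dot x$ is a bounded solution of (2), (5) that violates (3). Thus (2) needs more than non-strict passivity. ◁

**Remark 3.3.** For $F=I_m$, conditions (3) and (4) force $y_i\to\bar u_0+\bar d$, which depends on every $d_j$. This plant has no physical coupling. Therefore any distributed solution needs a directed communication path from each node to every other node. ◁

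### 3.2 Design Idea

A merely passive plant supplies no dissipation, so the controller must compensate for its own communication errors. Local proportional feedback would provide dissipation, but it would shift the equilibrium and violate (4).

The local transfer function $Ks/(s+1)$ leaves equilibria unchanged. Its real part on the imaginary axis is $K\omega^2/(1+\omega^2)$, so at low frequencies it dissipates only $K|\ddot y|^2$ for the supply rate $\dot y^\top\dot u$. We therefore need an estimate of $\Pi y$ whose error is driven only by second differences of $y$. The accumulated sum of its components must have the same property. The next section constructs such an estimate.

## 4 Krasovskii Passivity Based Output Consensus over Directed Networks

Consider

$$
\dot x=f(x,u),\qquad y=h(x), \tag{6}
$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The maps $f$ and $h$ are of class $C^1$ on an open set containing the region of interest. They may depend on an unknown constant disturbance, which we omit from the notation.

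**Definition 4.1.** The system (6) is *Krasovskii passive* on $\mathcal D\subset\mathbb R^n\times\mathbb R^m$ if there are a $C^1$ function $S\ge0$ and a continuous function $W\ge0$ on $\mathcal D$ such that

$$
\frac{\partial S}{\partial x}f+\frac{\partial S}{\partial u}\dot u\le-W+\dot y^\top\dot u,\qquad \dot y:=\frac{\partial h}{\partial x}f, \tag{7}
$$

for all $(x,u)\in\mathcal D$ and $\dot u\in\mathbb R^m$. ◁

We allow $W=0$. Every strictly Krasovskii passive system in the sense of [1, Definition 4.1] qualifies, with $S=V_K(x,u,f)$ and $W=W_K(x,u,f)$.

Rescaling time preserves Definition 4.1, so we take the communication period as the unit of time.

**Assumption 4.2.** The nodes share a clock. At each time $k=0,1,\dots$, node $j$ sends time-stamped messages to its current out-neighbors, whose number it knows. There are integers $T\ge1$ and $\bar\tau\ge0$ such that:

1. the message to node $i$ arrives at time $k+1+\tau_{ij}[k]$, where $\tau_{ij}[k]\in\{0,\dots,\bar\tau\}$;
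2. the union of the communication digraphs over any $T$ consecutive times is strongly connected. ◁

Messages may arrive out of order. For fixed or periodic graphs, item 2 is necessary by Remark 3.3.

Put $z:=My$. As in (2), node $i$ measures $z_i$ and acts through the $i$th column of $M^\top$. For diagonal $M$, it measures only $y_i$ and sets only $u_i$.

### 4.1 Distributed Estimation of the Disagreement

We first describe a *tracker* for a sequence $\phi[k]\in\mathbb R^m$ whose $i$th component is known to node $i$. The node holds a weight, a value and a slope, initially $(1,\phi_i[0],0)$.

At each time, the node divides this triple equally among itself and its out-neighbors, and its own share arrives one step later. A share $(w,s,s')$ sent at time $l$ and received at time $k$ is counted as $(w,s+(k-l)s',s')$. The triple at time $k\geq1$ is the sum of the shares received at that time plus $(0,\Delta^2\phi_i[k],\Delta^2\phi_i[k])$.

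For the analysis, introduce locations $(i,\tau)$, $0\le\tau\le\bar\tau$. Location $(i,0)$ is node $i$. For $\tau\ge1$, location $(i,\tau)$ holds the shares that reach node $i$ in $\tau$ steps. Let $J$ embed $\mathbb R^m$ into the locations $(i,0)$. The tracker becomes

$$
\begin{aligned}
w[k]&=A[k-1]w[k-1], & w[0]&=J\mathbf 1,\\
s[k]&=A[k-1](s[k-1]+s'[k-1])+J\Delta^2\phi[k], & s[0]&=J\phi[0],\\
s'[k]&=A[k-1]s'[k-1]+J\Delta^2\phi[k], & s'[0]&=0.
\end{aligned} \tag{8}
$$

Each $A[k]$ is column stochastic, and its positive entries are at least $1/m$. By induction, $\mathbf 1^\top w[k]=m$, $\mathbf 1^\top s'[k]=\mathbf 1^\top\Delta\phi[k]$ and $\mathbf 1^\top s[k]=\mathbf 1^\top\phi[k]$.

We run two trackers in cascade. The first has input $z$ and values $s$. The second has input $\eta$ and values $\zeta$, where

$$
\eta_i[k]:=z_i[k]-\frac{s_{i,0}[k]}{w_{i,0}[k]},\qquad
r_i[k]:=\eta_i[k]-\sum_{\tau=0}^{\bar\tau}\zeta_{i,\tau}[k-\tau]. \tag{9}
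$$

The output $r$ is our estimate of $\Pi z$. Note that $\eta[0]$, $\zeta[0]$ and $r[0]$ vanish.

Node $i$ can evaluate (9) without knowing $\bar\tau$. The term $\tau=0$ is its own value. The other terms are the values that the newly arrived shares took while in transit. A share sent with value $\zeta$ and slope $\zeta'$ and delayed by $\tau$ contributes $\tau\zeta+\tau(\tau+1)\zeta'/2$ to them. The trackers share their weights, so a message consists of five numbers and a time stamp.

Write $a:=\Delta z$, $b:=\Delta^2z$ and $\theta[k]:=\sum_{l=0}^k\mathbf 1^\top r[l]$.

**Lemma 4.3.** Under Assumption 4.2, there are $\kappa_0>0$ and $\lambda\in(0,1)$, depending only on $(m,T,\bar\tau)$, such that for every sequence $z$ and all $k\ge0$,

$$
|r[k]-\Pi z[k]|^2+\theta[k]^2\le\kappa_0H[k],\qquad
H[k]:=\lambda^k|\Pi z[0]|^2+\sum_{l=1}^k\lambda^{k-l}|b[l]|^2. \tag{10}
$$

**Proof.** *Step 1: mixing.* This step is the standard push-sum argument. Let $\Phi(k,l):=A[k-1]\cdots A[l]$, with $\Phi(l,l)=I$.

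Mass at any location reaches a node within $\bar\tau$ steps, and each node always keeps a share. Until all nodes are reached, the set of reached nodes grows at least once every $T+\bar\tau$ steps. Put $N:=m(T+\bar\tau)$ and $\delta:=m^{-N}$. Then all entries in the rows $(i,0)$ of $\Phi(l+N,l)$ are at least $\delta$. Consequently $w_{i,0}[k]\ge\delta$ for $k\geq N$, and the retained shares give the same bound for $k<N$.

Subtracting $\delta$ from every entry of one such row leaves a nonnegative matrix with column sums $1-\delta$. Hence

$$
|\Phi(k,l)\nu|_1\le(1-\delta)^{\lfloor(k-l)/N\rfloor}|\nu|_1\quad\text{whenever }\mathbf 1^\top\nu=0. \tag{11}
$$

*Step 2: one tracker.* Put $\nu[l]:=J\Delta^2\phi[l]-\Delta^2\bar\phi[l]\,w[l]$. Then $\mathbf 1^\top\nu[l]=0$ and $|\nu[l]|_1\le2|\Delta^2\phi[l]|_1$. Induction in (8) gives

$$
\begin{aligned}
s'[k]-\Delta\bar\phi[k]\,w[k]&=\sum_{l=1}^k\Phi(k,l)\nu[l],\\
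s[k]-\bar\phi[k]\,w[k]&=\Phi(k,0)J\Pi\phi[0]+\sum_{l=1}^k(k-l+1)\Phi(k,l)\nu[l].
\end{aligned} \tag{12}
$$

*Step 3: the cascade.* Call a sequence $X$ *dominated* if

$$
|X[k]|\le C_0\Big(\lambda^k|\Pi z[0]|+\sum_{l=1}^k\lambda^{k-l}|b[l]|\Big)
$$

for some $C_0$ and $\lambda\in(0,1)$ depending only on $(m,T,\bar\tau)$. After enlarging $C_0$ and $\lambda$, this property is preserved by sums, uniformly bounded factors, fixed delays and convolution with exponentially decaying kernels.

By (11), (12) and $w_{i,0}\ge\delta$, the sequence $\eta-\Pi z$ is dominated. So are its mean $\bar\eta$ and the sequence $\Delta^2\eta=\Pi b+\Delta^2(\eta-\Pi z)$. Applying (12) with $\phi=\eta$ shows that $\zeta-\bar\eta w$ is dominated, and hence so is $\zeta$. By (9), $r-\Pi z$ is dominated.

Finally, $\mathbf 1^\top\eta[k]=\mathbf 1^\top\zeta[k]$ gives $\mathbf 1^\top r[k]=\sum_{i,\tau}(\zeta_{i,\tau}[k]-\zeta_{i,\tau}[k-\tau])$. The sum over time telescopes:

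$$
\theta[k]=\sum_{i=1}^m\sum_{\tau=1}^{\bar\tau}\ \sum_{l=k-\tau+1}^k\zeta_{i,\tau}[l].
$$

Thus $\theta$ is dominated too. The Cauchy–Schwarz inequality now yields (10). □

### 4.2 The Controller and Its Passivity

For $t\in[k,k+1)$, we propose

$$
\begin{aligned}
\dot\rho&=\sigma:=z-\rho, & \rho(0)&=z(0),\\
\dot p&=2r[k]-r[k-1], & p(0)&=0,\\
\dot K_i&=\mu\min\{1,b_i[k]^2\}, & K_i(0)&\ge1,\\
u&=u_0-M^\top(\gamma p+K\sigma).
\end{aligned} \tag{13}
$$

Here $K:=\operatorname{diag}(K_1,\dots,K_m)$, $\gamma>0$ and $\mu\in[0,1]$. The choice $\mu=0$ gives a linear controller with fixed gains.

No output derivative is measured. On each interval $[k,k+1)$, the closed loop is an ordinary differential equation with a $C^1$ right-hand side. The input is continuous and piecewise $C^1$, and $u(0)=u_0$.

Define $E[k]:=\int_{k-1}^k|\dot\sigma|_K^2\,dt$ for $k\ge1$, and $E[0]:=0$.

**Lemma 4.4.** Under Assumption 4.2, there are $c_1,K^*>0$, depending only on $(\gamma,m,T,\bar\tau)$, with the following property. For every $C^1$ signal $y$, the sequence

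$$
S_c[k]:=\frac\gamma2|\Pi z[k]|^2+\gamma\,\bar a[k]\,\mathbf 1^\top p[k]+\frac12|\sigma[k]|_{K[k]}^2+\frac18E[k]+c_1H[k]
$$

satisfies

$$
S_c[k]\ge\frac\gamma2|\Pi z[k]|^2+\frac38|\sigma[k]|_{K[k]}^2+H[k] \tag{14}
$$

and, for $k\ge1$,

$$
\Delta S_c[k]\le-\int_{k-1}^k\dot y^\top\dot u\,dt-\frac\gamma4|\Pi a[k]|^2-\frac14E[k]-H[k]+\frac1{40}\sum_{i=1}^m\big(K^*-K_i[k-2]\big)b_i[k]^2. \tag{15}
$$

**Proof.** Since $\dot p=\Delta p[k]$ on $[k-1,k)$,

$$
-\int_{k-1}^k\dot y^\top\dot u\,dt=\gamma\,a[k]^\top\Delta p[k]+\int_{k-1}^k\dot z^\top\frac{d(K\sigma)}{dt}\,dt. \tag{16}
$$

*Step 1: the network term.* Put $e:=r-\Pi z$, $\varepsilon:=\Delta p-\Pi z$ and $\vartheta:=\mathbf 1^\top p$. From (13),

$$
\varepsilon[k]=-\Pi b[k]+2e[k-1]-e[k-2],\qquad \vartheta[k]=2\theta[k-1]-\theta[k-2].
$$

We have $|b[k]|^2\le H[k]$ and $H[k-1]\le H[k]/\lambda$. Lemma 4.3 therefore gives $\kappa\ge1$, depending only on $(m,T,\bar\tau)$, such that

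$$
|\varepsilon[k]|^2+\vartheta[k]^2\le\kappa H[k]. \tag{17}
$$

In the following display, the omitted argument is $k$. Splitting $a=\Pi a+\bar a\mathbf 1$ gives

$$
\begin{aligned}
a^\top\Delta p&=(\Pi a)^\top(\Pi z+\varepsilon)+\bar a\,\Delta\vartheta\\
&=\Delta\Big(\tfrac12|\Pi z|^2+\bar a\vartheta\Big)+\tfrac12|\Pi a|^2+(\Pi a)^\top\varepsilon-\bar b\,\vartheta[k-1]\\
&\ge\Delta\Big(\tfrac12|\Pi z|^2+\bar a\vartheta\Big)+\tfrac14|\Pi a|^2-2\kappa\big(H[k-1]+|b|^2\big).
\end{aligned} \tag{18}
$$

The last line uses Young's inequality, (17) and $H[k]\le H[k-1]+|b[k]|^2$.

*Step 2: the local term.* We have $\dot z=\sigma+\dot\sigma$, and so

$$
\dot z_i\frac{d(K_i\sigma_i)}{dt}=\frac{d}{dt}\frac{K_i\sigma_i^2}{2}+\Big(K_i-\frac{\dot K_i}{2}\Big)\dot\sigma_i^2+\frac{\dot K_i}{2}\dot z_i^2
\ \ge\ \frac{d}{dt}\frac{K_i\sigma_i^2}{2}+\frac{K_i}{2}\dot\sigma_i^2, \tag{19}
$$

because $0\le\dot K_i\le1\le K_i$. Integration by parts gives

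$$
a[k]=\sigma[k]+\int_{k-1}^k(k-t)\dot\sigma\,dt=\sigma[k-1]+\int_{k-1}^k(1+k-t)\dot\sigma\,dt.
$$

In particular,

$$
|a[k]-\sigma[k]|\le\sqrt{E[k]},\qquad |a[k]-\sigma(t)|\le2\sqrt{E[k]}\quad\text{for }t\in[k-1,k]. \tag{20}
$$

Let $\delta_i[k]:=(\int_{k-1}^k\dot\sigma_i^2\,dt)^{1/2}$ and $\delta_i[0]:=0$. Comparing both $a_i[k]$ and $a_i[k-1]$ with $\sigma_i[k-1]$ yields $|b_i[k]|\le2\delta_i[k]+\delta_i[k-1]$. As $K_i$ is nondecreasing,

$$
\sum_iK_i[k-2]\,b_i[k]^2\le5\big(E[k]+E[k-1]\big).
$$

Now write $\frac12E[k]=\frac18\Delta E[k]+\frac14E[k]+\frac18(E[k]+E[k-1])$. Integrating (19) gives

$$
\int_{k-1}^k\dot z^\top\frac{d(K\sigma)}{dt}\,dt\ge\Delta\Big(\tfrac12|\sigma|_K^2+\tfrac18E\Big)[k]+\tfrac14E[k]+\tfrac1{40}\sum_iK_i[k-2]\,b_i[k]^2. \tag{21}
$$

*Step 3: the constants.* Choose

$$
c_1:=\frac{1+2\gamma\kappa+4\gamma^2\kappa}{1-\lambda},\qquad K^*:=40(c_1+2\gamma\kappa+1).
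$$

Since $\Delta H[k]=-(1-\lambda)H[k-1]+|b[k]|^2$, we have

$$
c_1\Delta H[k]+2\gamma\kappa\big(H[k-1]+|b[k]|^2\big)\le-H[k]+\frac{K^*}{40}|b[k]|^2.
$$

Together with (16), (18) and (21), this proves (15). Finally, (17) and (20) give

$$
|\gamma\bar a\vartheta|\le\tfrac1{16}|a|^2+4\gamma^2\vartheta^2\le\tfrac18|\sigma|^2+\tfrac18E+4\gamma^2\kappa H,
$$

which proves (14). □

### 4.3 Output Consensus

Define the residual

$$
\mathcal R(x,u):=S(x,u)+|\Pi Mh(x)|^2+\operatorname{dist}(u,\mathcal U)^2.
$$

The following is our main result.

**Theorem 4.5.** Let (6) be Krasovskii passive on $\mathcal D$, and let Assumption 4.2 hold. Apply (13) with any $\gamma>0$, and suppose that either $\mu>0$ or $K_i(0)\ge K^*$ for all $i$. Consider a closed-loop solution with $(x(t),u(t))\in\mathcal D$ on $[0,t_f)$, where $t_f\le\infty$.

1. The signals $\mathcal R(x,u)$, $\sigma$ and $K$ are bounded on $[0,t_f)$, and $\int_0^{t_f}W\,dt<\infty$.
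2. If $t_f=\infty$ and $u$ is bounded, then weighted output consensus (3) holds.
3. If, in addition, $y$ is bounded, then (4) holds.

**Proof.** *Item 1.* Put $U[k]:=S[k]+S_c[k]\ge0$. Adding (15) to the integral of (7) and summing gives, for $k<t_f$,

$$
U[k]+\int_0^kW\,dt+\sum_{l=1}^k\Big(\frac\gamma4|\Pi a[l]|^2+\frac14E[l]+H[l]\Big)
\le U[0]+\frac1{40}\sum_{i=1}^m\sum_{l=1}^k\big(K^*-K_i[l-2]\big)b_i[l]^2. \tag{22}
$$

We claim that the right-hand side is bounded above. This is clear if $t_f<\infty$, so let $t_f=\infty$ and fix $i$. If $K_i$ ever reaches $K^*$, only finitely many terms of the $i$th sum are positive. Otherwise $K_i$ is bounded and, by hypothesis, $\mu>0$. Then $\sum_l\min\{1,b_i[l]^2\}<\infty$, and hence $\sum_lb_i[l]^2<\infty$. This proves the claim.

Thus $U$ is bounded, and $|\Pi a|^2$, $E$ and $H$ are summable. Since $|b|^2\le H$, the gain $K$ is bounded.

Next, let $t\in[k,k+1)$ with $t<t_f$. We have

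$$
|z(t)-z[k]|\le|\sigma[k]|+2\Big(\int_k^t|\dot\sigma|^2\Big)^{1/2}.
$$

As $\dot p$ is constant on this interval, (7), (19) and Young's inequality give

$$
S(t)+\tfrac12|\sigma(t)|^2+\int_k^t\Big(W+\tfrac14|\dot\sigma|^2\Big)\le S[k]+\tfrac12|\sigma[k]|_{K[k]}^2+\gamma|\dot p|\,|\sigma[k]|+4\gamma^2|\dot p|^2.
$$

Here $\dot p=2r[k]-r[k-1]$, and $\mathbf 1^\top p(t)=\vartheta[k]+(t-k)\mathbf 1^\top\dot p$. By (10), (14) and (17), there is $C_1$, depending only on $(\gamma,m,T,\bar\tau)$, such that

$$
S(t)+|\sigma(t)|^2+|\Pi z(t)|^2+|\mathbf 1^\top p(t)|^2+|\dot p|^2+\int_k^t\big(W+|\dot\sigma|^2\big)\le C_1\max_{l\le k}U[l]. \tag{23}
$$

Moreover, (13) gives

$$
\operatorname{dist}(u,\mathcal U)\le|M|\big(\gamma|\mathbf 1^\top p|+|K\sigma|\big). \tag{24}
$$

Item 1 follows from (22)–(24).

*Item 2.* By summability and (17), the sequences $\Pi a$, $E$, $b$, $\varepsilon$ and $\vartheta$ tend to zero. Thus, for each fixed integer $\ell\ge1$,

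$$
M^\top\big(p[k+\ell]-p[k]\big)=\ell M^\top\Pi z[k]+o(1)\quad\text{as }k\to\infty.
$$

The left-hand side is bounded uniformly in $k$ and $\ell$, because $\gamma M^\top p=u_0-u-M^\top K\sigma$ is bounded. Dividing by $\ell$, and letting first $k\to\infty$ and then $\ell\to\infty$, gives $M^\top\Pi z[k]\to0$.

The map $M^\top$ is injective on $\operatorname{im}(\Pi M)$, since $y^\top M^\top\Pi My=|\Pi My|^2$. Hence $\Pi z[k]\to0$. By (20),

$$
\int_{k-1}^k|\Pi\dot z|\,dt\le|\Pi a[k]|+3\sqrt{E[k]}\to0,
$$

so (3) holds.

*Item 3.* Since $b\to0$, we have $z[k+\ell]-z[k]=\ell a[k]+o(1)$ for each fixed $\ell$. As $z$ is bounded, the preceding argument gives $a[k]\to0$. Then $\sigma(t)\to0$ by (20). Also $\mathbf 1^\top p(t)\to0$, because it interpolates $\vartheta$ linearly. Now (4) follows from (24). □

Item 1 assumes no boundedness. It therefore allows an invariance hypothesis on the closed loop to be replaced by a static condition on the plant.

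**Corollary 4.6.** In the setting of Theorem 4.5, let $\mathcal D=\mathbb R^n\times\mathbb R^m$ and let $\mathcal R$ be radially unbounded. Then, for every $x(0)$, the solution exists for all $t\ge0$, the pair $(x,u)$ is bounded, and (3) and (4) hold.

**Proof.** By item 1, $(x,u)$, $K$ and $\rho=z-\sigma$ are bounded on the maximal interval of existence. The state $p$ is bounded on bounded intervals. Hence $t_f=\infty$, and items 2 and 3 apply. □

**Remark 4.7.** For $\mu>0$, the controller does not use $f$, $h$, $S$, $m$, $T$ or $\bar\tau$. If $M$ is nonsingular and $u,y$ are bounded, all controller states are bounded, by (12), (13) and item 1. Note that the hypotheses of items 2 and 3 refer to the closed loop with (13), whereas the invariance hypothesis of [1] refers to the closed loop with (2). ◁

**Example 4.8.** For the plants of Examples 3.1 and 3.2, take $S=|-Fx+u+d|^2/2$. The quadratic part of $\mathcal R$ vanishes only if $x=\alpha\mathbf 1$, $u=\alpha F\mathbf 1$ and $\alpha\mathbf 1^\top F\mathbf 1=0$. In both cases $\mathbf 1^\top F\mathbf 1>0$, so $\mathcal R$ is radially unbounded. Thus (13) with $\mu>0$ achieves (3) and (4) globally for both plants, over every network satisfying Assumption 4.2. ◁

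## 5 Convergence without Positive Invariance

For strictly passive systems with uniform bounds, we can also show that the state converges. The consensus value is then constant. The existence of an equilibrium is a conclusion in both results below.

### 5.1 Exponential Convergence with Fixed Gains

The first result allows a state-dependent storage and a passivity region smaller than the whole space.

**Theorem 5.1.** Let (6) be Krasovskii passive on $\mathcal D$, and let Assumption 4.2 hold. Suppose that for some $c>0$ and all $(x,u),(x',u')\in\mathcal D$,

$$
S(x,u)\le cW(x,u),\qquad |f(x,u)|^2\le cW(x,u),\qquad |\partial h(x)/\partial x|\le c, \tag{25}
$$

$$
|u-u'|\le c\big(|f(x,u)-f(x',u')|+|x-x'|\big). \tag{26}
$$

Apply (13) with $\mu=0$ and $K_i\ge K^*$ for all $i$, and put $\mathcal R_0:=\mathcal R(x(0),u_0)$. There are $C_2,\omega>0$, depending only on $(c,M,\gamma,K,m,T,\bar\tau)$, with the following property.

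If $\mathcal D$ contains an open ball centered at $(x(0),u_0)$ with radius larger than $C_2\sqrt{\mathcal R_0}$, then the solution stays in this ball for all $t\ge0$, and

$$
|(x(t),u(t))-(x^*,u^*)|\le C_2\sqrt{\mathcal R_0}\,e^{-\omega t}
$$

for some $(x^*,u^*)$ satisfying

$$
f(x^*,u^*)=0,\qquad \Pi Mh(x^*)=0,\qquad u^*\in\mathcal U. \tag{27}
$$

If $\mathcal D=\mathbb R^n\times\mathbb R^m$, this holds for every initial condition.

**Proof.** Let $[0,t_f)$ be the maximal interval on which the solution exists and stays in the ball. Write $\lesssim$ for an inequality up to a factor depending only on the listed parameters. For $1\le k<t_f$, put

$$
\mathcal E[k]:=\int_{k-1}^kW\,dt+E[k]+H[k].
$$

By (7) and (15),

$$
U[k]\le U[k-1]-\mathcal E[k]/4. \tag{28}
$$

We show that $U[k]\lesssim\mathcal E[k]$. From (25), we have $\int_{k-1}^k(|\dot x|^2+|\dot y|^2)\,dt\lesssim\mathcal E[k]$, and hence $|a[k]|^2\lesssim\mathcal E[k]$. By (20), $|\sigma(t)|^2\lesssim\mathcal E[k]$ on $[k-1,k]$. For $t\in[k-\frac12,k]$,

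$$
u(t)-u(t-\tfrac12)=-\tfrac\gamma2M^\top\Delta p[k]-M^\top K\big(\sigma(t)-\sigma(t-\tfrac12)\big).
$$

Applying (26) to the left-hand side gives

$$
|M^\top\Delta p[k]|^2\lesssim|\dot x(t)|^2+|\dot x(t-\tfrac12)|^2+\mathcal E[k].
$$

Integration over $t\in[k-\frac12,k]$ yields $|M^\top\Delta p[k]|^2\lesssim\mathcal E[k]$. Recall that $\Delta p=\Pi z+\varepsilon$ and that $M^\top$ is injective on $\operatorname{im}(\Pi M)$. With (17), we obtain

$$
|\Pi z[k]|^2+|\Delta p[k]|^2\lesssim\mathcal E[k].
$$

It follows that $S_c[k]\lesssim\mathcal E[k]$ and $\int_{k-1}^k|\dot u|^2dt\lesssim\mathcal E[k]$. Finally, integrate (7) from $t$ to $k$ and average over $t\in[k-1,k]$:

$$
S[k]\le\int_{k-1}^k\big(S+|\dot y||\dot u|\big)dt\lesssim\mathcal E[k].
$$

This proves $U[k]\lesssim\mathcal E[k]$.

By (28), $U$ therefore decreases geometrically, and $\mathcal E[k]\le4U[k-1]$. Since $U[0]\lesssim\mathcal R_0$, there is $\omega>0$ such that

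$$
\int_{k-1}^k\big(|\dot x|+|\dot u|\big)dt\lesssim\sqrt{\mathcal E[k]}\lesssim\sqrt{\mathcal R_0}\,e^{-\omega k}. \tag{29}
$$

If $t_f<\infty$, then (23) and (25) bound the length traveled in the last interval by a multiple of $\sqrt{\mathcal R_0}$. For a suitable $C_2$, the curve $(x,u)$ thus has length at most $C_2\sqrt{\mathcal R_0}$ on $[0,t_f)$. It stays in a compact subset of the ball, and the controller states are bounded on bounded intervals. Hence $t_f=\infty$.

Summing the tail of (29) gives exponential convergence, after enlarging $C_2$. The limit satisfies $f(x^*,u^*)=0$ by (29) and continuity. The other conditions in (27) follow from Theorem 4.5. □

### 5.2 Global Convergence with Adaptive Gains

We now consider the quadratic storage of [1, Remark 4.3]. Let

$$
f(x,u)=f_0(x)+gu,\qquad h(x)=g^\top Px,\qquad
P\frac{\partial f_0}{\partial x}+\frac{\partial f_0}{\partial x}^{\!\top}P\preceq-2Q\ \text{ on }\mathbb R^n, \tag{30}
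$$

where $P,Q\succ0$ and $g$ are constant and $g$ has full column rank. No growth bound is imposed on $f_0$.

**Theorem 5.2.** For the system (30), the equations (27) have exactly one solution $(x^*,u^*)$. Let Assumption 4.2 hold, and apply (13) with either $\mu>0$ or $K_i(0)\ge K^*$ for all $i$. Then $(x(t),u(t))\to(x^*,u^*)$ for every $x(0)$. In particular, the consensus value is independent of $x(0)$, the gains, the graphs and the delays.

**Proof.** Inequality (7) holds globally with $S=|f|_P^2/2$ and $W=|f|_Q^2$. Integrating the matrix inequality in (30) along a segment gives

$$
(x-x')^\top P\big(f_0(x)-f_0(x')\big)\le-|x-x'|_Q^2. \tag{31}
$$

Let $\mathcal X:=\ker(\Pi Mg^\top P)$, and let $\Lambda$ be the $P$-orthogonal projection onto $\mathcal X$. Its kernel is $\operatorname{im}(gM^\top\Pi)$. By (31), the flow of $\dot x=\Lambda(f_0(x)+gu_0)$ on $\mathcal X$ is a strict contraction, so it has exactly one equilibrium $x^*$. Being an equilibrium of this flow is equivalent to $f_0(x^*)+gu^*=0$ for some $u^*\in\mathcal U$. This $u^*$ is unique because $g$ is injective. The first assertion follows.

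Given any $(x,u)$, put $x':=x^*+x-\Lambda x$, and let $u'$ be the point of $\mathcal U$ closest to $u$. Then $x-x'\in\mathcal X$, and so $(x-x')^\top Pg(u'-u^*)=0$. Substitute

$$
f_0(x)-f_0(x')=f(x,u)-g(u-u')-g(u'-u^*)-\big(f_0(x')-f_0(x^*)\big)
$$

into (31). For a constant $C_3$, we obtain

$$
|x-x'|\le C_3\big(|f(x,u)|+\operatorname{dist}(u,\mathcal U)+|f_0(x')-f_0(x^*)|\big).
$$

The linear maps $I_n-\Lambda$ and $\Pi Mg^\top P$ have the same kernel. After enlarging $C_3$, we therefore also have

$$
|x'-x^*|\le C_3|\Pi Mh(x)|,\qquad g(u-u^*)=f(x,u)-\big(f_0(x)-f_0(x^*)\big).
$$

Since $f_0$ is continuous, these three relations show that $\mathcal R$ is radially unbounded, and that $\mathcal R\to0$ implies $(x,u)\to(x^*,u^*)$.

Corollary 4.6 gives (3) and (4), so it remains to show $S\to0$. As in the previous proof,

$$
S(t)\le\int_{t-1}^tS+\int_{t-1}^t|\dot z|\,|\gamma\dot p+K\dot\sigma+\dot K\sigma|.
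$$

The first integral tends to zero because $W$ is integrable. By the proof of Theorem 4.5, $\sigma\to0$ and $\dot\sigma\in L^2$, while $\dot p$, $K$ and $\dot K$ are bounded. Since $\dot z=\sigma+\dot\sigma$, the second integral tends to zero as well. □

**Remark 5.3.** For (30), the same estimates remove the invariance hypothesis for the original controller (2). Along its solutions, $S+|My|_{\mathcal L}^2/2$ is nonincreasing and $u\in\mathcal U$. Hence $\mathcal R$ is bounded, and so is $(x,u)$. LaSalle's principle gives $f\to0$, and [1, Theorem 4.2], applied to the closure of the orbit, gives (3). Thus $(x,u)\to(x^*,u^*)$. The controller (13) therefore reaches exactly the equilibrium that (2) reaches under ideal communication. ◁

We finally return to the network of Section 2.

**Example 5.4.** For (1), inequality (7) holds with

$$
S=\tfrac12\big(|\dot I|_L^2+|\dot V|_C^2+|\dot I_t|_{L_t}^2\big),\qquad
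W=|\dot I|_R^2+|\dot I_t|_{R_t}^2+\sum_i\Big(G_i-\frac{P_i^\star}{V_i^2}\Big)\dot V_i^2.
$$

Let Assumption 4.2 hold. If $P^\star=0$, the network has the form (30) with $P=\operatorname{diag}(L,C,L_t)$. Theorem 5.2 then gives global weighted current sharing with adaptive gains.

With constant power loads, choose $\underline V_i>0$ such that $G_i\underline V_i^2>P_i^\star$, and let $\mathcal D:=\{(x,u):V_i>\underline V_i\text{ for all }i\}$. Then (25) holds on $\mathcal D$, and (26) follows from $u=L\dot I+RI+V$. For fixed gains $K_i\ge K^*$, Theorem 5.1 gives exponential convergence to a current sharing equilibrium whenever

$$
C_2\sqrt{\mathcal R_0}<\min_i\big(V_i(0)-\underline V_i\big).
$$

The voltages then remain above $\underline V_i$ for all time. ◁

## 6 Conclusion

We have constructed a distributed controller that retains a Krasovskii passivity inequality over uniformly jointly strongly connected digraphs with bounded delays. It achieves weighted output consensus along every solution that stays in the passivity region for all time with a bounded input. Under additional conditions on the plant, boundedness and convergence are proved as well.

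The results require a common clock, known out-degrees, lossless delivery, exact measurements and constant disturbances. The threshold $K^*$ comes from a worst-case mixing estimate and is not claimed to be sharp. The shifted passivity results of [1] for time-varying disturbances are not extended here.

## References

[1] Y. Kawano, M. Cucuzzella, S. Feng, and J. M. A. Scherpen. Krasovskii and shifted passivity based output consensus. arXiv:2207.01430, 2022. Statement numbers refer to this version.

[2] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen. Krasovskii and shifted passivity-based control. *IEEE Trans. Automatic Control*, 66(10), 2021.

[3] Y. Kawano, M. Cucuzzella, and J. M. A. Scherpen. Krasovskii and shifted passivity approaches to mixed input/output consensus. *IEEE Control Systems Letters*, 7:1951–1956, 2023.

[4] Y. Kawano, A. Moreschini, and M. Cucuzzella. Krasovskii passivity for sampled-data stabilization and output consensus. arXiv:2306.09706, 2023.

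[5] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Trans. Automatic Control*, 63(12), 2018.

[6] M. Li, J. Watson, and I. Lestas. Distributed optimal secondary frequency control in power networks with delay independent stability. arXiv:2208.09687, 2022.

[7] J. Schiffer, F. Dörfler, and E. Fridman. Robustness of distributed averaging control in power systems: Time delays & dynamic communication topology. *Automatica*, 80, 2017.

[8] M. Li, L. Su, and G. Chesi. Consensus of heterogeneous multi-agent systems with diffusive couplings via passivity indices. *IEEE Control Systems Letters*, 3(2), 2019.

[9] F.-Y. Yue and D. Zelazo. A passivity analysis for nonlinear consensus on digraphs. arXiv:2508.21428, 2025.

[10] J. W. Simpson-Porco. Analysis and synthesis of low-gain integral controllers for nonlinear systems. arXiv:2003.01348, 2020.

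[11] N. Vanspranghe, P. Lorenzetti, L. Paunonen, and G. Weiss. Projected integral control of impedance passive nonlinear systems. arXiv:2506.14267, 2025.

[12] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2003.

[13] C. N. Hadjicostis and T. Charalambous. Average consensus in the presence of delays in directed graph topologies. *IEEE Trans. Automatic Control*, 59(3), 2014.

[14] A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Automatic Control*, 60(3), 2015.

[15] M. Zhu and S. Martínez. Discrete-time dynamic average consensus. *Automatica*, 46(2), 2010.

[16] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez. Tutorial on dynamic average consensus: The problem, its applications, and the algorithms. *IEEE Control Systems Magazine*, 39(3), 2019.

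[17] S. Han, B. Hou, and C. J. Ong. Output consensus on periodic references for constrained multi-agent systems under a switching network. arXiv:2601.03767, 2026.

[18] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28, 1980.

[19] J. C. Willems and C. I. Byrnes. Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In *Analysis and Optimization of Systems*, Springer, 1984.

[20] S. Pu, W. Shi, J. Xu, and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Trans. Automatic Control*, 66(1), 2021.
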